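# A Short Proof of the Convergence of FedDuA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDuA, due to Takakura, Liew and Hasegawa (2025), is a federated optimizer whose server takes a mirror descent step of adaptive length. Its convergence theorem for smooth convex objectives rests on estimates imported from the analysis of FedExP, which require control of client drift. We give a self-contained proof in which client drift never appears. Local training is handled by one telescoping sum, whose potential weights the local loss by the number of steps still to be taken. The server is handled by the three-point identity. The resulting bound has both constants equal to one and holds for a wider range of local learning rates. The same identity proves the minimax optimality of FedDuA without Lagrangian duality, and a short supplement covers server momentum.

## 1 Introduction

In federated learning, a server repeatedly sends a model to its clients, lets each of them take several gradient steps, and combines the results (McMahan et al., 2017). FedExP (Jhunjhunwala et al., 2023) sets the length of the server step according to how much the clients disagree. FedDuA (Takakura et al., 2025) carries this rule over to time-varying mirror maps, which makes it compatible with coordinate-wise preconditioning. Its main guarantee is a convergence theorem for smooth convex losses, with heterogeneity bounded only at the optimum. A companion theorem shows that each server step is minimax optimal.

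The obstacle to a convergence proof is that clients compute gradients at different points, whereas the global loss is evaluated at one common point. The existing argument estimates the squared norms of the local updates and, separately, their inner products with the direction to the optimum. Both estimates come from the FedExP analysis. Both leave a *client drift* term, the sum of squared distances between the local iterates and the global model, which must then be bounded and absorbed. We know of no simpler proof in the literature. This suggests a question: *can local training be analyzed without measuring how far the clients move?*

We show that it can. The server step depends on the two quantities above only through one combination, the average change in the clients' squared distance to the optimum. A potential function bounds this change directly in terms of the loss at the common starting point.

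**Main contributions**

- We prove a single inequality for local gradient descent (Lemma 2), using only convexity and the textbook inequality for smooth convex functions.
- We deduce the FedDuA convergence theorem for general time-varying mirror maps (Theorem 4). The constants are explicit, and the condition $\eta_l\le 1/(6\tau L)$ is relaxed to $\eta_l\le 1/(4\tau L)$.
- We obtain minimax optimality from one test point (Theorem 3), and extend the convergence bound to momentum (Theorem 6), which the original convergence proof does not treat.

The whole proof of the main theorem is in Appendices A, B and D. Table 1 compares it with the original.

**Table 1: Ingredients of the two analyses.**

| | Takakura et al. (2025) | This paper |
|---|---|---|
| Server step | Conjugate divergence, mean-value theorem | Three-point identity |
| Local training | Two estimates imported from FedExP | One telescoping sum |
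| Client drift | Bounded, then absorbed | Does not arise |
| Minimax optimality | Lagrangian duality | One test point |

### 1.1 Other Related Work

**Server Extrapolation.** Adaptive extrapolation goes back to the parallel projection method of Pierra (1984). Jhunjhunwala et al. (2023, Lemma 1) show that local gradient descent does not increase the average squared distance to a common minimizer. Our Lemma 2 is a quantitative counterpart that needs no common minimizer. Li et al. (2024) analyze extrapolation through Moreau envelopes, with proximal local steps and, in their main results, interpolation. Khaled et al. (2025) study outer optimizers by combining a regret bound for the local optimizer with a drift lemma.

**Bregman Projections.** The server half of our proof applies the classical theory of Bregman projections (Bregman, 1967) through the three-point identity (Chen and Teboulle, 1993). Kunstner et al. (2026) use the same mechanism to analyze Kiwiel's mirror version of the Polyak step. On the server side, we only observe that FedDuA is a projection of this kind.

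**Potential Functions.** Potentials that combine a squared distance with a time-weighted loss are standard (Bansal and Gupta, 2019). Cortild et al. (2025) develop Lyapunov arguments for SGD with variance controlled only at a solution. Absorbing squared gradients into the negative term of inequality (1) below is also a known device; see, for example, Liu et al. (2026, Lemma 4). We apply these ideas within a single round, with a weight that vanishes at the last local step.

**Notation.** The norm $\|\cdot\|$ is Euclidean. The Bregman divergence of $\psi_t$ is
$$D_t(x\mid y)=\psi_t(x)-\psi_t(y)-\langle\nabla\psi_t(y),x-y\rangle .$$
Sums over $t$ run from $0$ to $T-1$ unless indicated otherwise.

## 2 Problem Formulations and Preliminaries

The objective is $F=\frac1M\sum_{i=1}^M F_i$ on $\mathbb R^d$, and $w^*$ is a minimizer of $F$.

**Local Training.** As in the original convergence theorem, all clients take part in each round and use exact gradients. In round $t$, client $i$ starts from $w^t_{i,0}=w_t$ and, with $\eta_l>0$, computes
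$$w^t_{i,k+1}=w^t_{i,k}-\eta_l\nabla F_i(w^t_{i,k}),\qquad k=0,\dots,\tau-1 .$$
Put
$$\Delta_i^t=w^t_{i,\tau}-w_t,\qquad \bar\Delta_t=\frac1M\sum_{i=1}^M\Delta_i^t,\qquad m_t=\frac1{2M}\sum_{i=1}^M\|\Delta_i^t\|^2 .$$

**Smooth Convex Functions.** If $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, then for all $x,y$,
$$f(x)+\langle\nabla f(x),y-x\rangle-f(y)\le-\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 \tag{1}$$
(Nesterov, 2018, Theorem 2.1.5). Indeed, (1) follows by putting $z=y+(\nabla f(x)-\nabla f(y))/L$ in
$$f(x)+\langle\nabla f(x),z-x\rangle\le f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\tfrac L2\|z-y\|^2 .$$

**FedDuA.** The server chooses a function $\psi_t$, which may depend on all updates received so far. Following Takakura et al., we take $\psi_t$ and its conjugate $\phi_t$ to be smooth and strongly convex on $\mathbb R^d$, so that $\nabla\phi_t=(\nabla\psi_t)^{-1}$. The next model is defined by
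$$\nabla\psi_t(w_{t+1})=\nabla\psi_t(w_t)+\eta_g^t\bar\Delta_t. \tag{2}$$
The global learning rate is $\eta_g^t=h_t^{-1}(m_t)$, where
$$h_t(\eta)=\big\langle\bar\Delta_t,\ \nabla\phi_t(\nabla\psi_t(w_t)+\eta\bar\Delta_t)-w_t\big\rangle .$$
The rule presupposes $\bar\Delta_t\ne0$. In that case strong convexity of $\phi_t$ makes $h_t$ an increasing bijection of $\mathbb R$ with $h_t(0)=0$, so $\eta_g^t>0$.

## 3 Geometric Formulation and Proposed Potential

**Projection formulation.** By (2), the rule $h_t(\eta_g^t)=m_t$ says exactly that
$$\langle\bar\Delta_t,\,w_{t+1}-w_t\rangle=m_t. \tag{3}$$
No closed form for $\eta_g^t$ will be needed. For $u\in\mathbb R^d$, define
$$A_t(u):=\frac1{2M}\sum_{i=1}^M\Big(\|w_t+\Delta_i^t-u\|^2-\|w_t-u\|^2\Big)=m_t+\langle\bar\Delta_t,w_t-u\rangle. \tag{4}$$
This is negative when local training brings the clients closer to $u$ on average.

**Lemma 1 (Server Identity).** *If (2) and (3) hold, then for every $u\in\mathbb R^d$,*
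$$D_t(u\mid w_{t+1})-D_t(u\mid w_t)=\eta_g^tA_t(u)-D_t(w_{t+1}\mid w_t).$$

Appendix A verifies this identity. It converts the clients' Euclidean progress into the server's Bregman progress, whatever the mirror map. What remains is to bound $A_t(w^*)$, and this concerns ordinary gradient descent on one function at a time.

**Proposed Potential.** Let $x_0,\dots,x_\tau$ be gradient descent iterates on $f$. The usual analysis bounds the change in $\|x_k-u\|^2$ using the values $f(x_k)$. To average over clients, we need a bound using $f(x_0)$ alone. We therefore track
$$P_k=\tfrac12\|x_k-u\|^2-(\tau-k)\,\eta_l\,\big(f(x_k)-f(u)\big). \tag{5}$$
The loss term has full weight at the common starting point and vanishes at the client's final point.

**Lemma 2 (Client Inequality).** *Let $f$ be convex and $L$-smooth, and let $x_{k+1}=x_k-\eta_l\nabla f(x_k)$ with $0<\eta_l\le 1/(4\tau L)$. Then for every $u\in\mathbb R^d$,*
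$$\tfrac12\|x_\tau-u\|^2-\tfrac12\|x_0-u\|^2\le-\eta_l\tau\big(f(x_0)-f(u)\big)+\eta_l^2\tau^2\|\nabla f(u)\|^2 .$$

The proof, in Appendix B, sums the increments of $P_k$. It uses no optimality property of $u$ and no information about other clients.

## 4 Theoretical Analysis

### 4.1 Minimax Optimality

A point $u$ satisfies the *approximate projection condition* of Jhunjhunwala et al. (2023) precisely when $A_t(u)\le0$. For given $w_t$ and arbitrary updates $\Delta_i^t$, let
$$H=\{u:A_t(u)\le0\},\qquad V(w)=\sup_{u\in H}\big[D_t(u\mid w)-D_t(u\mid w_t)\big].$$

**Theorem 3 (Minimax Optimality).** *If $H$ is nonempty, the FedDuA iterate $w_{t+1}$ is the unique minimizer of $V$. More precisely, $V(w_{t+1})=-D_t(w_{t+1}\mid w_t)$, and*
$$V(w)\ge V(w_{t+1})+D_t(w_{t+1}\mid w)\qquad\text{for all }w\in\mathbb R^d .$$

The first assertion is the theorem in Section 4.1 of Takakura et al. (2025). Appendix C proves it by observing that $w_{t+1}$ itself lies in $H$, and so can serve as a test point against every competitor $w$.

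### 4.2 Convergence Analysis

**Assumption 1.** Each $F_i$ is convex and $L$-smooth, and $\frac1M\sum_{i=1}^M\|\nabla F_i(w^*)\|^2\le\sigma_*^2$.

Write
$$\bar w_T=\frac{\sum_t\eta_g^tw_t}{\sum_t\eta_g^t},\qquad R_T=D_0(w^*\mid w_0)+\sum_{t=1}^{T-1}\big(D_t(w^*\mid w_t)-D_{t-1}(w^*\mid w_t)\big).$$

**Theorem 4 (Convergence).** *Under Assumption 1, if $\eta_l\le1/(4\tau L)$, then the FedDuA iterates satisfy*
$$F(\bar w_T)-F(w^*)\le\frac{R_T}{\eta_l\tau\sum_t\eta_g^t}+\eta_l\tau\sigma_*^2 .$$

Appendix D derives this from the two lemmas. The theorem in Section 4.2 of Takakura et al. (2025) assumes $\eta_l\le1/(6\tau L)$ and bounds the same quantity by
$$O\!\left(\frac{R_T}{\eta_l\tau\sum_t\eta_g^t}\right)+O(\eta_l\tau\sigma_*^2)+O\big(\eta_l^2\tau(\tau-1)L\sigma_*^2\big).$$
Theorem 4 therefore implies it. In this range of $\eta_l$ the third term is dominated by the second, so its absence does not change the order of the bound.

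**Remark (Shorter steps).** The proof of Theorem 4 uses only "$\le$" in (3), together with $\eta_g^t\ge0$ and $\sum_t\eta_g^t>0$. Hence it also covers the stabilized rule $\eta_g^t=m_t/(\bar\Delta_t^\top G_t^{-1}\bar\Delta_t+\epsilon_g)$ for $\psi_t(x)=\frac12x^\top G_tx$. It also allows any $\eta_g^t\ge 0$ in a round with $\bar\Delta_t=0$.

#### 4.2.1 Coordinate-wise Adaptivity and Momentum

FedDuAdagrad uses $\psi_t(x)=\frac12x^\top G_tx$, where $G_t$ is diagonal with $j$-th entry $\epsilon+(\sum_{s\le t}[\bar\Delta_s]_j^2)^{1/2}$ and $\epsilon>0$. The standard AdaGrad estimate (Duchi et al., 2011), recalled in Appendix E, gives the corollary of Takakura et al. with explicit constants.

**Corollary 5.** *In the setting of Theorem 4, suppose $\|w_t-w^*\|_\infty\le B$ for all $t<T$. Then FedDuAdagrad satisfies*
$$F(\bar w_T)-F(w^*)\le\frac{B^2\operatorname{tr}(G_{T-1})}{2\eta_l\tau\sum_t\eta_g^t}+\eta_l\tau\sigma_*^2 .$$

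The momentum version of FedDuA, which includes FedDuAdam, fixes $\beta_1\in[0,1)$ and sets
$$v_t=(1-\beta_1)\bar\Delta_t+\beta_1v_{t-1},\qquad \tilde m_t=(1-\beta_1)m_t+\tfrac{\beta_1}2\tilde m_{t-1},$$
with $v_{-1}=0$ and $\tilde m_{-1}=0$. These replace $\bar\Delta_t$ and $m_t$ in (2) and (3).

**Theorem 6 (Convergence with Momentum).** *Under Assumption 1, if $\eta_l\le1/(6\tau L)$, then FedDuA with momentum satisfies*
$$F(\bar w_T)-F(w^*)\le\frac1{1-\beta_1}\left(\frac{R_T}{\eta_l\tau\sum_t\eta_g^t}+2\eta_l\tau\sigma_*^2\right).$$

Appendix F combines the potential (5) with a recursion from Appendix B of Takakura et al. (2025). They use that recursion to bound the optimal step size under a strong approximate projection condition, which we do not need to assume.

## 5 Conclusion

The convergence of FedDuA follows from one identity for the server and one inequality for a single client. Weighting the local loss by the number of remaining steps expresses each client's progress at the shared starting point, so no drift estimate is required. It would be interesting to find a similar argument for stochastic gradients, where the global learning rate is correlated with the noise.

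## A Proof for Lemma 1

Expanding the three divergences gives the three-point identity
$$D_t(u\mid w_{t+1})-D_t(u\mid w_t)+D_t(w_{t+1}\mid w_t)=\langle\nabla\psi_t(w_{t+1})-\nabla\psi_t(w_t),\,w_{t+1}-u\rangle. \tag{6}$$
By (2), the right side is $\eta_g^t\langle\bar\Delta_t,w_{t+1}-u\rangle$. By (3) and (4), this equals $\eta_g^tA_t(u)$. ∎

## B Proof for Lemma 2

Write $g_k=\nabla f(x_k)$ and $b=\nabla f(u)$. Fix $0\le k<\tau$ and let $r=\tau-k-1\ge 0$. Substituting $x_{k+1}=x_k-\eta_lg_k$ in (5) gives
$$P_{k+1}-P_k=\tfrac12\eta_l^2\|g_k\|^2+\eta_l\big[f(x_k)+\langle g_k,u-x_k\rangle-f(u)\big]+r\eta_l\big[f(x_k)-f(x_{k+1})\big].$$
The first bracket is at most $-\|g_k-b\|^2/(2L)$ by (1). The second is at most $\langle g_k,x_k-x_{k+1}\rangle=\eta_l\|g_k\|^2$ by convexity. Hence
$$P_{k+1}-P_k\le\tfrac12(2r+1)\eta_l^2\|g_k\|^2-\frac{\eta_l}{2L}\|g_k-b\|^2\le(2r+1)\eta_l^2\|b\|^2, \tag{7}$$
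where the last step uses $\frac12\|g_k\|^2\le\|g_k-b\|^2+\|b\|^2$ and $(2r+1)\eta_l\le2\tau\eta_l\le1/(2L)$.

The first $\tau$ odd numbers sum to $\tau^2$, so $P_\tau-P_0\le\eta_l^2\tau^2\|b\|^2$. By (5), this is the claim. ∎

## C Proof for Theorem 3

If $\bar\Delta_t=0$, then $A_t\equiv m_t$, and $H\neq\emptyset$ forces $m_t=0$. Every $\eta_g^t\ge0$ then gives $w_{t+1}=w_t$ and satisfies (3). So (2) and (3) hold in all cases.

Since $A_t\le0$ on $H$, Lemma 1 gives $V(w_{t+1})\le-D_t(w_{t+1}\mid w_t)$. By (3) and (4), $A_t(w_{t+1})=0$, so $w_{t+1}\in H$. Taking $u=w_{t+1}$ in the supremum yields
$$V(w)\ge D_t(w_{t+1}\mid w)-D_t(w_{t+1}\mid w_t)\qquad\text{for all }w .$$
These two bounds give the value of $V(w_{t+1})$ and the stated inequality. Uniqueness follows because $D_t(w_{t+1}\mid w)>0$ for $w\ne w_{t+1}$. ∎

## D Proof for Theorem 4

Apply Lemma 2 to each $F_i$, with $x_0=w_t$ and $u=w^*$, and average over $i$:
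$$A_t(w^*)\le-\eta_l\tau\big(F(w_t)-F(w^*)\big)+\eta_l^2\tau^2\sigma_*^2 .$$
Insert this in Lemma 1 and use $D_t(w_{t+1}\mid w_t)\ge0$ to get
$$\eta_l\tau\,\eta_g^t\big(F(w_t)-F(w^*)\big)\le D_t(w^*\mid w_t)-D_t(w^*\mid w_{t+1})+\eta_g^t\,\eta_l^2\tau^2\sigma_*^2 .$$
Sum over $t$. The divergences add up to $R_T-D_{T-1}(w^*\mid w_T)\le R_T$. Dividing by $\eta_l\tau\sum_t\eta_g^t$ and applying Jensen's inequality to $F$ proves the theorem. ∎

## E Proof for Corollary 5

Set $G_{-1}=0$. Each $G_t-G_{t-1}$ is diagonal with nonnegative entries, so
$$R_T=\frac12\sum_t(w_t-w^*)^\top(G_t-G_{t-1})(w_t-w^*)\le\frac{B^2}2\sum_t\operatorname{tr}(G_t-G_{t-1})=\frac{B^2}2\operatorname{tr}(G_{T-1}).$$
Now apply Theorem 4. ∎

## F Proof for Theorem 6

Put $\gamma=\eta_l\tau$ and $e_t=F(w_t)-F(w^*)\ge0$.

**Clients.** In the notation of Appendix B, Cauchy–Schwarz gives $\frac12\|x_\tau-x_0\|^2\le\frac12\tau\eta_l^2\sum_k\|g_k\|^2$. Add this to the sum over $k$ of the first inequality in (7). The effect is to replace $2r+1$ by $2r+1+\tau$. Since $(2r+1+\tau)\eta_l\le3\tau\eta_l\le1/(2L)$, the second step of (7) still applies, and
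$$P_\tau-P_0+\tfrac12\|x_\tau-x_0\|^2\le2\gamma^2\|b\|^2 .$$
Averaging over clients with $u=w^*$ gives
$$\langle\bar\Delta_t,w_t-w^*\rangle+2m_t\le2\gamma^2\sigma_*^2-\gamma e_t. \tag{8}$$

**Server.** Let $C_t=\langle v_t,w_t-w^*\rangle+2\tilde m_t$ for $t\ge 0$, and let $C_{-1}=0$. The step-size rule $\langle v_t,w_{t+1}-w_t\rangle=\tilde m_t$ shows that
$$C_t=\langle v_t,w_{t+1}-w^*\rangle+\tilde m_t, \tag{9}$$
which also holds for $t=-1$. The definitions of $v_t$ and $\tilde m_t$, followed by (8) and (9), give
$$
\begin{aligned}
C_t&=(1-\beta_1)\big(\langle\bar\Delta_t,w_t-w^*\rangle+2m_t\big)+\beta_1\big(\langle v_{t-1},w_t-w^*\rangle+\tilde m_{t-1}\big)\\
&\le(1-\beta_1)\big(2\gamma^2\sigma_*^2-\gamma e_t\big)+\beta_1C_{t-1}.
\end{aligned}
$$
Since $e_t\ge0$, induction yields $C_t\le2\gamma^2\sigma_*^2-(1-\beta_1)\gamma e_t$. By (6), (9) and $\tilde m_t\ge0$,
$$D_t(w^*\mid w_{t+1})-D_t(w^*\mid w_t)\le\eta_g^tC_t\le\eta_g^t\big(2\gamma^2\sigma_*^2-(1-\beta_1)\gamma e_t\big).$$
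Sum over $t$ as in Appendix D, divide by $(1-\beta_1)\gamma\sum_t\eta_g^t$, and apply Jensen's inequality. ∎

## G Limitations

Like the original theorem, our convergence bounds concern convex losses, exact gradients and full participation. They contain $R_T$ and $\sum_t\eta_g^t$, which depend on the trajectory and must be estimated for each family of mirror maps. Corollary 5 bounds $R_T$ for FedDuAdagrad. We give no such estimate for FedDuAdam, whose preconditioners need not be monotone.
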